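\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\al}{\mathcal{A}}

\title{Short Proofs of the Bounds for the\\
Dual-Machine Online Dynamic Power Management Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dual-machine model of dynamic power management, jobs with deadlines
arrive online and are promised to be schedulable on one machine. An online
algorithm may use two machines, with preemption but no migration, and its
energy is compared with that of the best single-machine schedule. The idle
power is positive and at most the busy power. Liang, Iwama and Liao
[ISAAC 2022] gave a 3-competitive algorithm for this model and a lower bound
of 2.1. We give a short, self-contained proof that the same algorithm is
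correct and 3-competitive. It consists of one lemma on earliest-deadline-first
scheduling and one inequality per phase. We also replace their lower bound
argument by a one-line recurrence. In the same setting as theirs
(deterministic algorithms, equal idle and busy power), it gives the stronger
bound 2.246.
\end{abstract}

\section{Introduction}

A machine with nothing to do can stay ON and pay for the time it waits, or go
OFF and pay a fixed price when it is next needed. If every job must be executed
on arrival, this is the ski-rental problem, whose optimal deterministic
competitive ratio is~2~\cite{karlin}.

The problem changes when jobs can wait. Let job $j=(a_j,d_j,c_j)$ have arrival
time $a_j$, deadline $d_j$ and execution time $c_j$. Postponing jobs saves
energy, because several of them can share one turn-on. However, a postponed job
may then collide with a job that arrives later. Irani, Shukla and
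Gupta~\cite{irani} studied postponement on a machine that can raise its speed.
Chen, Kao, Lee, Rutter and Wagner~\cite{chen} fixed the speed and gave the
online algorithm a second machine. They assumed that the input is feasible on
one machine, a property with the following classical description.

\begin{lemma}[see \cite{chetto,dertouzos}]
A set of jobs has a feasible preemptive schedule on one machine if and only if
\begin{equation}\label{eq:feas}
  \sum_{j:\ \ell\le a_j,\ d_j\le r} c_j\ \le\ r-\ell
  \qquad\text{for all }\ell\le r .
\end{equation}
In that case the earliest-deadline-first (EDF) rule finds such a schedule.
\end{lemma}

We use only the obvious direction, that feasibility implies~\eqref{eq:feas}.
Chen et al.\ proved that the best deterministic ratio in this
\emph{dual-machine model} lies between 2.06 and~4. Liang, Iwama and
Liao~\cite{liang} narrowed the range to between 2.1 and~3.

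\medskip\noindent
\textbf{Our Contribution.}
We give a simpler proof of the main theorem of~\cite{liang}, that their
algorithm $\al$ is correct and 3-competitive (Theorem~\ref{thm:upper}). The
algorithm, its parameters and the model are unchanged, and there is no additive
constant.

The analysis in~\cite{liang}, the only earlier one known to us, sorts the jobs
of each phase into three types according to which schedule executes them there.
It proves two inequalities for single-machine phases and again for dual-machine
phases, adds virtual and special phases, and combines all of these by an
induction with four cases. Three observations remove this machinery.
\begin{itemize}
\item Every schedule pays the same total for executing jobs. We set this amount
aside once, so jobs need not be tracked from phase to phase.
\item We charge each turn-on of the optimal schedule at the matching
\emph{turn-off}. One inequality per phase then suffices, and the induction
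becomes a sum.
\item We cut every phase at a fixed distance from its end. In any phase, the
optimal schedule's turn-offs and its energy after the cut pay for three units
of turn-on and idle cost. Its energy before the cut pays for the rest, however
often the second machine is restarted. This follows from a single lemma on EDF
(Lemma~\ref{lem:refuse}), which also proves correctness.
\end{itemize}
The division into phases comes from~\cite{chen,liang}, and the thresholds $1/2$
and $3/2$ in our estimates are those of~\cite{liang}. The idea that a second
turn-on certifies work for the optimal schedule is already in~\cite{chen}.
Lemma~\ref{lem:refuse} is a quantitative form of it, proved by the standard
busy-interval argument for EDF.

We also simplify the lower bound. Like~\cite{liang}, we consider deterministic
algorithms and take the idle power equal to the busy power. We keep the
two-case opening used in~\cite{chen,liang} and follow it with the usual
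ski-rental adversary. This replaces the stage-by-stage calculation
of~\cite{liang} by one recurrence, and raises the bound from 2.1 to more than
2.246 (Theorem~\ref{thm:lower}).

\medskip\noindent
\textbf{Other Studies.}
The offline problem is solvable in polynomial time on one
machine~\cite{baptiste} and has a constant-factor approximation on parallel
machines~\cite{antoniadis}. Recently, Bidlingmaier~\cite{bidlingmaier} proved
the parallel version NP-hard. He also related its online version, with
migration and unlimited machines, to online machine minimization. For speed
scaling with a sleep state, see~\cite{albers,irani}.

\section{Upper Bound}

We first fix the model. The input is a finite set of jobs with $a_j\ge0$ and
$c_j>0$ that satisfies~\eqref{eq:feas}. A job becomes known on arrival and must
be finished by its deadline. It may be preempted but may not migrate. Machines
are initially OFF. Units are chosen so that a turn-on costs~1 and a busy
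machine consumes~1 per unit of time. An idle machine that is ON consumes $\psi$
per unit of time, where $0<\psi\le1$. Turning off and being OFF are free, and
ON periods are half-open intervals $[\ell,r)$. We write OPT for a cheapest
single-machine schedule. An online algorithm has \emph{competitive ratio} (CR)
at most $\alpha$ if it meets all deadlines and spends at most $\alpha$ times
the energy of OPT on every input.

For a set of unfinished jobs, let $W(t,d)$ be the remaining execution time, at
time $t$, of those that are due by~$d$. The \emph{slack} of the set at time $t$
is
\[
  \min_d\ \bigl(d-t-W(t,d)\bigr),
\]
where $d$ ranges over the deadlines in the set. The empty set has infinite
slack. Each machine has a queue of jobs. A machine \emph{refuses} an arriving
job if its queue together with that job has negative slack.

Table~\ref{tab:alg} restates the algorithm of~\cite{liang} with their margin
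$u=1/2$. The names $M_P$ (primary) and $M_S$ (secondary) are roles that the two
machines can exchange. The last sentence of Rule~1 is taken from
\cite[Section~3]{liang}. When events coincide, we handle turn-offs first and
then arrivals, one at a time.

\begin{table}[ht]
\caption{Algorithm $\al$ of Liang, Iwama and Liao.}\label{tab:alg}
\smallskip
\hrule
\begin{enumerate}
\item \emph{Both machines are OFF.} Arriving jobs wait in a pool $Q$. As soon
as the slack of $Q$ is at most $1/2$, turn on one machine, call it $M_P$, and
move $Q$ to its queue. If an arrival triggers this step, move only the other
jobs and treat the new one by Rule~2.
\item \emph{Only $M_P$ is ON.} An arriving job goes to $M_P$ unless $M_P$
refuses it. In that case, turn on the other machine, give it the job, and
exchange the names $M_P$ and $M_S$.
\item \emph{$M_S$ is ON.} An arriving job goes to $M_S$ unless $M_S$ refuses
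it. In that case it goes to $M_P$, which is turned on if necessary.
\item \emph{Execution and turn-off.} A machine that is ON executes its queue by
EDF. Turn off $M_S$ when its queue is empty. Turn off $M_P$ when it has
accumulated $2/\psi$ units of idle time since it was last turned on.
\end{enumerate}
\hrule
\end{table}

Two properties of the slack will be used. First, the slack of $Q$ falls
continuously between arrivals. Hence Rule~1 eventually releases every waiting
job, and the jobs it moves have slack at least $1/2$ at that moment. Second,
executing a queue by EDF never decreases its slack, because $W(t,d)$ falls at
rate~1 for every deadline $d$ in the queue.

\section{Analysis of the Algorithm}

We must show that $\al$ meets all deadlines and that its CR is at most~3. Cut
the time axis at time $0$ and at every moment when $\al$ returns to having both
machines OFF. The interval $[p,e)$ between two consecutive cuts is a
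\emph{phase}. No job is pending at a cut, so the jobs that $\al$ handles in a
phase are exactly those that arrive in it. Both parts of the analysis rest on
the following description of a refusal.

\begin{lemma}\label{lem:refuse}
Suppose that a machine $M$, turned on at time $s$ and ON ever since, has a
queue of nonnegative slack and refuses a job $j$ at time $t$. Then
\begin{enumerate}
\item[(a)] $M$ was turned on by Rule~1 and has been busy throughout $[s,t)$;
\item[(b)] for some $d\ge\max\{t,\,s+\frac12\}$, the jobs of the current phase
that are due by $d$ have total execution time more than $d-s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $j$ makes the slack negative, there is a $d\ge d_j>t$ such that the queue
together with $j$ has $W(t,d)>d-t$. Call a job \emph{pressing} if it is due
by~$d$. Let $r$ be the earliest time in $[s,t]$ such that $M$ executes pressing
jobs throughout $[r,t)$. Let $S$ consist of the jobs that $M$ executes in
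$[r,t)$, the pressing jobs in its queue at time $t$, and~$j$. These are
pressing jobs of the current phase, and their total execution time exceeds
$(t-r)+(d-t)=d-r$. By~\eqref{eq:feas}, some $i\in S$ arrived before~$r$.

If $r>s$, then $i$ was in the queue of $M$ just before~$r$. By EDF, $M$ was
then executing pressing jobs, contrary to the choice of~$r$. So $r=s$, and $i$
arrived before $M$ was turned on. Only Rule~1 gives a machine such a job, and
it does so with slack at least $1/2$. Hence $d\ge d_i\ge s+\frac12$.
\end{proof}

\begin{theorem}[Liang, Iwama and Liao~\cite{liang}]\label{thm:upper}
For every $0<\psi\le1$ and every input satisfying~\eqref{eq:feas}, algorithm
$\al$ meets all deadlines and spends at most three times the energy of OPT.
\end{theorem}

\begin{proof}
For correctness, we check that both queues always have nonnegative slack. This
is preserved by Rule~1, by EDF, and by giving a job to a machine that does not
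refuse it. The only assignments made without a test are to a machine turned on
by Rule~2 or~3, and such a machine never refuses, by
Lemma~\ref{lem:refuse}(a). So no deadline is missed.

For the CR, associate three numbers with each phase $[p,e)$:
\begin{itemize}
\item $H$, the turn-on and idle cost of $\al$ in the phase;
\item $R$, the busy and idle cost of OPT in the phase;
\item $F$, the number of times OPT turns off in $(p,e]$.
\end{itemize}

\begin{lemma}\label{lem:phase}
In every phase, $H\le 2R+3F$.
\end{lemma}

The theorem follows by summing. Let $R^*$ be the total busy and idle cost of
OPT and $F^*$ its total number of turn-offs. Turn-ons and turn-offs are equal
in number, so OPT spends $R^*+F^*$. Also $\sum_j c_j\le R^*$. Therefore $\al$
spends
\[
  \sum_j c_j+\sum_{\text{phases}}H\ \le\ R^*+(2R^*+3F^*)\ =\ 3(R^*+F^*).
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
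Let $X$ be the machine that Rule~1 turns on in the phase, say at time~$s$. Let
$Y$ be the other machine, and let $k\ge0$ be the number of times $Y$ is turned
on in the phase. By Lemma~\ref{lem:refuse}(a), $Y$ never refuses. Hence $X$ is
turned on only once, every turn-on of $Y$ is caused by a refusal of $X$, and
$Y$ is $M_P$ from the first refusal onward.

An ON period that ends in the role of $M_P$ contains $2/\psi$ units of idle
time, so it contributes $1+2=3$ to~$H$. If $k\ge1$, then $X$ never idles:
Lemma~\ref{lem:refuse}(a) excludes this before the first refusal, and Rule~4
after it. Thus
\[
  H=3\quad\text{if }k=0,\qquad\qquad H=3k+1\quad\text{if }k\ge1 .
\]

Let $t\ge s$ be the time of the last turn-on by $\al$ in the phase. The ON
period that begins at $t$ ends in the role of $M_P$, so $e\ge t+2/\psi$. Cut
the phase at
\[
  x=e-\frac{3}{2\psi}\ \ge\ t+\frac12 ,
\]
and write $R=R_1+R_2$, where $R_1$ is spent in $[p,x)$ and $R_2$ in $[x,e)$.
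It suffices to prove the following two inequalities.

\smallskip\noindent
\emph{After the cut: $2R_2+3F\ge3$.}
Rule~1 was triggered at time~$s$. So there is a nonempty set of jobs of the
phase, all due by some time $d'$, with total execution time at least
$d'-s-\frac12$. Having only one machine, OPT must start one of them at a time
in $[p,\,s+\frac12]\subseteq[p,x]$. Afterwards it either turns off by time $e$,
so that $F\ge1$, or stays ON throughout $[x,e)$, so that
$R_2\ge\psi(e-x)=\frac32$.

\smallskip\noindent
\emph{Before the cut: $2R_1\ge H-3$.}
This is trivial for $k=0$, so let $k\ge1$. The first $k-1$ ON periods of $Y$
lie in $[s,t)$, and each has length at least $2/\psi\ge2$. Hence
$t-s\ge2(k-1)$. Apply Lemma~\ref{lem:refuse}(b) to the refusal of $X$ at
time~$t$. It shows that OPT executes more than $d-s$ units of work in $[p,d]$,
of which at most $\max\{0,d-x\}$ come after~$x$. Both $d$ and $x$ are at least
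$\max\{t,s+\frac12\}$, so
\[
  R_1\ \ge\ \min\{d,x\}-s\ \ge\ \max\{2(k-1),\tfrac12\}.
\]
Therefore $2R_1\ge\max\{4k-4,\,1\}\ge3k-2=H-3$.
\end{proof}

The ratio 3 is exact for $\al$. On the single job $(0,1,\epsilon)$, it spends
$3+\epsilon$ while OPT spends $1+\epsilon$.

\section{Lower Bound}

As in~\cite{chen,liang}, we take $\psi=1$ in this section. The cost of a
schedule is then its number of turn-ons plus its total ON time. Let
$\rho=2.2469\ldots$ be the largest root of $z^3-2z^2-z+1$. The other two roots
are smaller than~1.

\begin{theorem}\label{thm:lower}
For $\psi=1$, no deterministic online algorithm in the dual-machine model has
CR smaller than $\rho$. In particular, none has CR at most $2.1$.
\end{theorem}

\begin{proof}
The adversary first makes the algorithm waste energy on one flexible job. It
then sends a tiny urgent job whenever both machines have gone OFF, as in ski
rental and in the ``monitor'' operation of~\cite{chen}. We follow the game with
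a single number.

Suppose that an algorithm ALG has CR at most $\alpha$, where $2\le\alpha<\rho$.
Put $\beta=1/\alpha$. Then
\[
  1-(\alpha-1)(\alpha-1-\beta)
  =-\frac{\alpha^3-2\alpha^2-\alpha+1}{\alpha}>0 .
\]
So we can fix $\epsilon\in(0,1)$ small enough that
\[
  D_0:=\alpha-1-\beta+2\alpha\epsilon
  \qquad\text{satisfies}\qquad
  \gamma:=1-2\alpha\epsilon-(\alpha-1)D_0>0 .
\]
A \emph{checkpoint} is a time $t$ together with a feasible one-machine schedule
of the jobs released so far, consisting of one ON period that ends at~$t$. This
schedule certifies~\eqref{eq:feas}. If it costs $O$, and ALG has spent $A$
before time $t$, the \emph{credit} of the checkpoint is $D=\alpha O-A$.

The adversary releases $j_1=(0,\,1+\beta,\,\epsilon)$ and waits until time~1.
In both of the following cases it reaches a checkpoint with $D\le D_0$.

\smallskip\noindent
\emph{Case A: ALG turns on no machine before time~1.}
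Release $j_2=(1,\,1+\beta,\,\beta)$ and take $t=1+\beta$. ALG must execute
$\beta+\epsilon$ units of work in an interval of length $\beta$. It needs both
machines, so $A\ge2+\beta$. Executing $j_1$ just before $j_2$ gives
$O=1+\beta+\epsilon$. Since $\alpha\beta=1$, we get $D\le D_0$.

\smallskip\noindent
\emph{Case B: ALG turns on a machine before time~1.}
Release $j_2=(1+\beta,\,1+\beta+\epsilon,\,\epsilon)$ and take
$t=1+\beta+\epsilon$. To execute $j_2$, ALG either keeps that machine ON
throughout $[1,1+\beta)$ or pays for a second turn-on. Either way
$A\ge1+\beta$. Executing $j_1$ just before $j_2$ gives $O=1+2\epsilon$, so
$D\le D_0$.

\smallskip
Now take any checkpoint, at time $t$, with $D\le D_0$. If no further job
arrives, ALG spends at most $\alpha O=A+D$ in total. In that run, let $t+y$ be
the first moment from $t$ onward at which both machines are OFF. Then
\begin{equation}\label{eq:credit}
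  0\le y\le D .
\end{equation}
The adversary releases $(t+y+\epsilon,\ t+y+2\epsilon,\ \epsilon)$ and extends
its own ON period to $t+y+2\epsilon$, which is the next checkpoint. ALG pays
$y$ for waiting and then pays for a new turn-on. Thus $O$ grows by
$y+2\epsilon$ and $A$ grows by at least $y+1$. The new credit satisfies
\[
  D'\ \le\ D+(\alpha-1)y-1+2\alpha\epsilon\ \le\ D-\gamma .
\]
After finitely many repetitions the credit is negative, which
contradicts~\eqref{eq:credit}.
\end{proof}

\section{Concluding Remarks}

For $\psi=1$, the best deterministic ratio in the dual-machine model lies
between $2.246$ and~$3$, and we do not know its value. Since the analysis of
$\al$ is tight, a smaller upper bound needs a different algorithm. Our proof
shows where to look. Setting the execution cost aside allows OPT to use any job
to fill what would otherwise be idle time, while $\al$ executes all waiting
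jobs at its first opportunity. An algorithm that saves jobs with distant
deadlines for its own idle periods might do better. On the other side, our
adversary uses only one flexible job, and further ones might raise the lower
bound.

\end{document}
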